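\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand*{\QEDA}{\null\nobreak\hfill\ensuremath{\blacksquare}}

\title{Stability of Finite Receding Horizon Control:\\
The Weakest Convex Test on One-Step Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which convex relaxations of the classical terminal condition guarantee stability of Model Predictive Control (MPC). The setting is deterministic nonlinear MPC without a terminal constraint, where, possibly after a rotation, the stage cost is positive definite and the terminal cost is non-negative. Let $m_j$ be the change in the optimal cost when the horizon grows from $j$ to $j+1$. We consider all tests $m_n\le\phi(m_{n-1},\dots,m_0)$ with $\phi$ non-negative, convex and positively homogeneous. Such a test guarantees stability either for no horizon or exactly for the horizons longer than $n$. The second case occurs if and only if $\phi$ is at most a fixed fraction, less than one, of the positive part of the largest trailing average of its arguments. The resulting condition admits terminal costs whose one-step value function $m_0$ is negative, positive or indefinite, and it needs no change to the algorithm. For positive definite $m_0$ we also study the relaxed dynamic programming test $m_n\le\rho m_0$, $0<\rho<1$. It guarantees all horizons longer than $n$ if $\rho(n-1+\rho)<1$, and fails to do so if $\rho(n-1+\rho)>1$. For fixed $\rho$ and large $n$, the last horizon at which it fails is $n\ln n/\ln(1/\rho)+O(n)$.
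\end{abstract}

\section{Introduction}

A controller that repeatedly minimises a finite horizon cost need not stabilise the plant. In Model Predictive Control (MPC) of a system $x^+=f(x,u)$ with stage cost $l$, the usual remedy is a terminal cost $V_f$ whose One-Step Value Function (OSVF)
\begin{equation}\label{osvf}
m(x)\coloneqq\min_{u\in\mathbb U}\big[-V_f(x)+l(x,u)+V_f(f(x,u))\big]
\end{equation}
is non-positive \cite{mayne}. Chen and Yan \cite{chen} studied the complementary design space, in which $m$ is positive definite. They ask $m$ to be a control Lyapunov function (CLF), and they add a contractive terminal constraint to the algorithm. Neither condition applies when $m$ takes both signs. Moreover, the CLF property alone does not make the unmodified algorithm stable (see Section~\ref{sec5}).

Let $V_j$ be the optimal cost with horizon $j$, and let $m_j=V_{j+1}-V_j$. Then $m_0=m$, and $m_j$ is the OSVF of the terminal cost $V_j$. The classical argument shows that $m_n\le0$ gives stability for every horizon $N>n$, whatever the plant. This paper asks \emph{how far above zero $m_n$ may be allowed to go, in terms of the preceding OSVFs, before such a guarantee is lost}.

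We answer this for all bounds that are non-negative, convex and positively homogeneous in $(m_{n-1},\dots,m_0)$. The problems considered are continuous, have no terminal constraint, and can be rotated so that the stage cost is positive definite and the terminal cost is non-negative. The answer is
\begin{equation}\label{main}
m_n\le\rho\max\Big\{0,\ m_{n-1},\ \frac{m_{n-1}+m_{n-2}}2,\ \dots,\ \frac{m_{n-1}+\dots+m_0}n\Big\}\quad\text{for some }\rho\in[0,1).
\end{equation}
If (\ref{main}) holds at all states, with the same $\rho$, then the unmodified MPC is stable for every $N>n$. Every other bound in the class either is at least as restrictive as (\ref{main}) or guarantees stability for \emph{no horizon at all} (Theorem~\ref{t1}).

More tests become available if $m$ is known to be positive definite. The best known one is $m_n\le\rho m_0$ with $0<\rho<1$, which gives stability for the horizon $n+1$ by relaxed dynamic programming. We show that this guarantee extends to all longer horizons if $\rho(n-1+\rho)<1$, and is lost already at the horizon $n+2$ if $\rho(n-1+\rho)>1$. We also find, to leading order in $n$, how long the horizon must be for the guarantee to return permanently (Theorem~\ref{t2}).

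The link between monotonicity in the horizon and stability goes back to work on Riccati equations \cite{bitmead,poubelle}. That literature also uses a sign condition on the second derivative of the Riccati solution, which is a linear quadratic forerunner of the case $n=1$ of (\ref{main}). For nonlinear systems, Bahari Kordabad et al.\ \cite{kordabad} recently determined all implications among the conditions $m_j\le0$ imposed on reachable sets, using finite graphs as counterexamples. Their conditions concern descent by the full stage cost, and they allow no positive increment on the set where they are imposed. Positive increments are handled by relaxed dynamic programming \cite{lincoln,rantzer} and by estimates based on controllability and detectability constants \cite{grimm,gpsw,kohler}. Several of these estimates are tight for the given constants, as bounds on the one-step decrease of a prescribed Lyapunov candidate. It is also known that a longer horizon can worsen performance \cite{dipalma}. The results here use no controllability constant, and necessity refers to closed-loop stability itself. To our knowledge, neither the classification nor the threshold has appeared before.

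Two ideas are used. The first is that the maximum in (\ref{main}) contracts along the closed loop, so that adding a multiple of it to an optimal cost gives a Lyapunov function. Correcting the optimal cost by an additional term is an established device \cite{grimm,chen}, and Lyapunov conditions with higher order differences appear in \cite{ahmadi}. The second idea is that any bound which excludes constant positive increments, but is not dominated by (\ref{main}), can be made large by raising the cost of one shorter horizon. This can be arranged without affecting the controller, so the bound can be met by an unstable closed loop.

Section~\ref{sec2} gives the setting. Section~\ref{sec3} states and proves the classification, and Section~\ref{sec4} treats the complementary design space. Examples follow in Section~\ref{sec5}, and conclusions in Section~\ref{sec6}.

Notation. $|x|$ is the Euclidean norm, $a_+=\max\{a,0\}$ and $\mathbf 1=(1,\dots,1)$. Inequalities between functions are meant pointwise on the whole state space.

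\section{Successive one-step value functions and equivalent MPC problems}\label{sec2}

Consider the system $x^+=f(x,u)$ with $x\in\mathbb X$ and $u\in\mathbb U$. The optimal costs and the successive OSVFs are
\begin{equation}\label{dp}
V_0=V_f,\qquad V_{j+1}(x)=\min_{u\in\mathbb U}\big[l(x,u)+V_j(f(x,u))\big],\qquad m_j=V_{j+1}-V_j .
\end{equation}
MPC with horizon $N\ge1$ applies a minimiser of (\ref{dp}) with $j=N-1$. The horizon is called \emph{stabilising} if the origin is globally asymptotically stable on $\mathbb X$ for every choice of minimisers. The standing assumptions are as follows.
\begin{description}
\item[(A1)] $\mathbb X$ and $\mathbb U$ are closed subsets of Euclidean spaces with the origin in their interiors. The maps $f:\mathbb X\times\mathbb U\to\mathbb X$, $l$ and $V_f$ are continuous and vanish at the origin. The minima in (\ref{dp}) are attained and each $V_j$ is continuous.
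\item[(A2)] There are a continuous function $\lambda$ with $\lambda(0)=0$ and a $\mathcal K_\infty$ function $\beta$ such that
\[
l(x,u)+\lambda(x)-\lambda(f(x,u))\ge\beta(|x|),\qquad V_f(x)+\lambda(x)\ge0 .
\]
\end{description}
The last sentence of (A1) is automatic when $\mathbb U$ is compact. Assumption (A2) holds with $\lambda=0$ in conventional tracking MPC. We call a problem \emph{complementary} if it satisfies (A1) and $m_0(x)\ge\beta(|x|)$ for some $\beta\in\mathcal K_\infty$. Such a problem satisfies (A2) with $\lambda=-V_f$, which is the rotation used in \cite{chen}.

Replacing $l$ and $V_f$ by the two left-hand sides in (A2) adds $\lambda$ to each $V_j$. It changes neither the minimisers nor the functions $m_j$. In stability proofs we may therefore take $\lambda=0$, and then
\begin{equation}\label{norm}
l(x,u)\ge\beta(|x|),\qquad V_j\ge0,\qquad V_j(0)=0,\qquad V_{j+1}(x)\ge\beta(|x|)\qquad(j\ge0).
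\end{equation}

\begin{defn}
A \emph{test of order} $n\ge1$ is a convex, positively homogeneous function $\phi:\mathbb R^n\to[0,\infty)$. A problem \emph{passes} the test if
\[
m_n(x)\le\phi\big(m_{n-1}(x),\dots,m_0(x)\big)\quad\text{for all }x\in\mathbb X .
\]
The test \emph{certifies} the horizon $N$ if $N$ is stabilising for every problem that satisfies (A1), (A2) and passes the test.
\end{defn}

\begin{rem}
Non-negativity of $\phi$ says that the test relaxes the classical condition $m_n\le0$. Homogeneity says that the test, like the controller, does not depend on the unit of cost. Convexity is a restriction on the form of the test. It allows the maximum of zero and any bounded family of linear expressions, with coefficients of either sign.
\end{rem}

\section{Stability tests and their classification}\label{sec3}

\subsection{The trailing average test}

For $p\in\mathbb R^n$ let
\[
\Lambda(p)\coloneqq\max_{1\le j\le n}\frac{(p_1+\dots+p_j)_+}{j},
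\]
and for $k\ge n$ let
\begin{equation}\label{Lk}
\Lambda_k\coloneqq\Lambda(m_{k-1},\dots,m_{k-n})=\max_{1\le j\le n}\frac{(V_k-V_{k-j})_+}{j}.
\end{equation}
Condition (\ref{main}) reads $m_n\le\rho\Lambda_n$, and $\rho\Lambda$ is itself a test. The main result is stated next and proved in the following two subsections.

\begin{thm}\label{t1}
For a test $\phi$ of order $n$, the following are equivalent:
\begin{itemize}
\item[(a)] $\phi$ certifies at least one horizon;
\item[(b)] the horizons certified by $\phi$ are exactly those with $N\ge n+1$;
\item[(c)] $\phi\le\rho\Lambda$ for some $\rho\in[0,1)$.
\end{itemize}
If (A1), (A2) and (\ref{main}) hold and $N\ge n+1$, every closed-loop trajectory satisfies
\begin{equation}\label{perf}
\sum_{t=0}^\infty l(x_t,u_t)\le V_{N-1}(x_0)+\frac{n\rho}{1-\rho}\,\sigma^{N-1-n}\Lambda_n(x_0),\qquad\sigma\coloneqq1-\frac{1-\rho}n .
\end{equation}
Whenever $\phi$ does not certify $N$, there is a counterexample with $\mathbb X=\mathbb R^2$, a compact interval $\mathbb U$, $\lambda=0$ and $f(x,0)=0$. Its closed loop has non-zero periodic orbits arbitrarily near the origin, along which the minimiser is unique.
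\end{thm}

\begin{rem}
The proof shows that $m_n\le(b_1m_{n-1}+\dots+b_nm_0)_+$ certifies a horizon if and only if
\[
b_1\ge b_2\ge\dots\ge b_n\ge0\quad\text{and}\quad b_1+\dots+b_n<1 .
\]
In particular, for $n\ge2$ the test $m_n\le\rho(m_0)_+$ certifies no horizon, however small $\rho>0$ is.
\end{rem}

\subsection{Asymptotic stability}

Two lemmas are needed. The first compares all horizons across one optimal step. The second shows that (\ref{main}) is inherited by longer horizons.

\begin{lem}\label{l1}
Let $k\ge0$, let $u$ be a minimiser defining $V_{k+1}(x)$, and let $y=f(x,u)$. Then
\begin{align}
V_k(y)-V_k(x)&=m_k(x)-l(x,u),\label{eq}\\
V_k(y)-V_i(y)&\le V_{k+1}(x)-V_{i+1}(x)\quad\text{for all }i\ge0.\label{cmp}
\end{align}
In particular $m_{k+1}(x)\le m_k(y)$ and, if $k\ge n$, $\Lambda_k(y)\le\Lambda_{k+1}(x)$.
\end{lem}

\textit{Proof.} We have $V_{k+1}(x)=l(x,u)+V_k(y)$, which is (\ref{eq}). Subtracting $V_{i+1}(x)\le l(x,u)+V_i(y)$ gives (\ref{cmp}). For the last two claims take $i=k+1$ and $i=k-1,\dots,k-n$, respectively. \QEDA

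\begin{lem}\label{l2}
If $m_n\le\rho\Lambda_n$ with $0\le\rho<1$, then $m_k\le\rho\Lambda_k$ and $\Lambda_{k+1}\le\sigma\Lambda_k$ for all $k\ge n$.
\end{lem}

\textit{Proof.} Suppose $m_k\le\rho\Lambda_k$. With $y$ as in Lemma~\ref{l1},
\[
m_{k+1}(x)\le m_k(y)\le\rho\Lambda_k(y)\le\rho\Lambda_{k+1}(x).
\]
The first claim follows by induction. For $1\le j\le n$ it gives
\[
\frac{V_{k+1}-V_{k+1-j}}j=\frac{m_k+(V_k-V_{k-(j-1)})}j\le\frac{\rho+j-1}j\Lambda_k\le\sigma\Lambda_k .
\]
Since $\sigma\Lambda_k\ge0$, the second claim follows. \QEDA

\medskip
\textit{Proof of stability and of (\ref{perf}) in Theorem~\ref{t1}.} Suppose (\ref{main}) holds, take $\lambda=0$, and put $k=N-1\ge n$. Define
\[
Y\coloneqq V_k+\frac{n\rho}{1-\rho}\Lambda_k .
\]
By (A1) and (\ref{norm}), $Y$ is continuous, $Y(0)=0$ and $Y(x)\ge\beta(|x|)$. Let $y=f(x,u)$ be a closed-loop successor of $x$. Lemmas~\ref{l1} and \ref{l2} give
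\[
V_k(y)-V_k(x)\le\rho\Lambda_k(x)-l(x,u),\qquad
\Lambda_k(y)-\Lambda_k(x)\le-\frac{1-\rho}n\Lambda_k(x).
\]
Hence $Y(y)-Y(x)\le-l(x,u)\le-\beta(|x|)$. Thus $Y$ is a Lyapunov function and $N$ is stabilising \cite[Appendix~B]{rawlings}.

Summing along the trajectory and using $\Lambda_k\le\sigma^{k-n}\Lambda_n$ gives (\ref{perf}) for the rotated costs. Since $\lambda(x_t)\to0$, undoing the rotation subtracts $\lambda(x_0)$ from both sides. \QEDA

\subsection{Necessity}

The counterexamples are built on finite graphs and then transferred to the plane. A \emph{graph problem} is a finite directed graph with real edge costs and real terminal values $g(v)$, such that:
\begin{itemize}
\item every node has an outgoing edge;
\item there is a node $o$ with $g(o)=0$ whose only outgoing edge is a loop of cost zero;
\item every cycle avoiding $o$ has positive total cost.
\end{itemize}
Here $V_j(v)$ is the least cost, including the terminal value, of a walk with $j$ edges starting at $v$. A \emph{trap} for the horizon $N$ is a cycle avoiding $o$ such that, at each of its nodes $v$, the cycle edge is the only optimal first edge for $V_N(v)$.

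\begin{lem}\label{l3}
Suppose a graph problem passes a test $\phi$ of order $n$ at every node and has a trap for the horizon $N$. Then there is a problem that satisfies (A1), (A2), passes $\phi$, and has the properties listed at the end of Theorem~\ref{t1}.

Suppose in addition that $g=0$, that all edges except the loop at $o$ have positive cost, and that $m_n\le\rho m_0$ at every node, with $\rho>0$. Then there is a complementary problem with $V_f=0$ and $m_n\le\rho m_0$ for which $N$ is not stabilising.
\end{lem}

\textit{Proof.} We first make the costs positive. Choose $\varepsilon>0$ below the mean edge cost of every simple cycle avoiding $o$. Let $\pi(v)$ be the maximum of
\[
\varepsilon\cdot(\text{number of edges})-(\text{sum of edge costs})-g(\text{last node})
\]
over all walks from $v$ that do not use the loop at $o$, including the empty walk. Deleting a cycle increases this quantity, so $\pi$ is finite. Also $\pi(o)=0$, $g+\pi\ge0$, and $e+\pi(v)-\pi(w)\ge\varepsilon$ for every edge $v\to w$ of cost $e$ with $v\ne o$. Rotating by $\pi$ changes neither the $m_j$ nor the optimal edges. We may thus assume $g\ge0$ and that all edges except the loop at $o$ have positive cost.

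Assign distinct unit vectors $\xi_v\in\mathbb R^2$ to the nodes $v\ne o$, and put $\xi_o=0$. Sums over $v$ below exclude $o$. Let
\[
\psi_v(x)=\frac{(\xi_v^Tx-\kappa|x|)_+}{1-\kappa},
\]
where $\kappa<1$ is so close to $1$ that at most one $\psi_v$ is non-zero at any point. Let $h(x)$ be the distance from $x$ to the union of the rays $\{s\xi_v:s\ge0\}$.

Number the edges leaving $v$ by $a=1,2,\dots$, and denote their costs by $e_{v,a}$ and their end nodes by $v_a$. Let $\bar a$ be the largest out-degree, and put $L=\max\{N,n+1\}$. Choose $K$ larger than all edge costs and all $V_j(v)$ with $j\le L$. With $\mathbb U=[-1,\bar a+1]$ and $\chi(r)=\min\{1,(2-4|r|)_+\}$, define
\begin{align*}
f(x,u)&=\sum_v\psi_v(x)\sum_a\chi(u-a)\,\xi_{v_a},\\
l(x,u)&=h(x)+\sum_v\psi_v(x)\Big[K-\sum_a(K-e_{v,a})(1-4|u-a|)_+\Big],\\
V_f(x)&=h(x)+\sum_v\psi_v(x)g(v).
\end{align*}
These maps are continuous and positively homogeneous in $x$. Moreover $f(x,0)=0$, $V_f\ge0$, and $l(x,u)>0$ for $x\ne0$. By compactness $l(x,u)\ge c|x|$ for some $c>0$. Hence (A1) and (A2) hold with $\lambda=0$.

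We claim that
\begin{equation}\label{emb}
V_j(x)=h(x)+\sum_v\psi_v(x)V_j(v),\qquad 0\le j\le L .
\end{equation}
This holds for $j=0$. Assume it for $j-1$. If all $\psi_v(x)$ vanish, then $f(x,u)=0$ and $V_j(x)=h(x)$. Otherwise let $\psi_v(x)=s>0$. If $|u-a|\le1/4$ for an edge $a$ of $v$, then $f(x,u)=s\xi_{v_a}$ and
\[
l(x,u)+V_{j-1}(f(x,u))\ge h(x)+s\,[e_{v,a}+V_{j-1}(v_a)],
\]
with equality exactly when $u=a$. Every other input costs at least $h(x)+sK>h(x)+sV_j(v)$. This proves (\ref{emb}), and shows that the minimisers at $x$ are the numbers of the optimal edges at $v$.

By (\ref{emb}), $m_j(x)=\sum_v\psi_v(x)m_j(v)$ for $j\le n$, with at most one non-zero term. The problem passes $\phi$ by homogeneity. For every $s>0$, the points $s\xi_v$ with $v$ in the trap form a periodic closed-loop orbit with unique minimisers.

For the second statement, omit the rotation and take $V_f=0$. Since $h$ vanishes at every successor state, the same induction proves (\ref{emb}) for $1\le j\le L$. The only change is that $m_0$ is increased by $h$. Hence $m_n\le\rho m_0$ still holds, and $m_0(x)\ge c|x|$. \QEDA

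\medskip
Let $(C_t)_{t\ge0}$ be a real sequence with $C_0=0$ which is constant for $t\ge T\ge1$. To \emph{attach the branch} $C$ to a node $v$ is to add a path $v=z_0\to z_1\to\dots\to z_T=o$, whose inner nodes are new and have terminal value zero, and whose edge $z_i\to z_{i+1}$ costs $C_{i+1}-C_i$. Following the branch from $v$ for $t\ge1$ steps costs $C_t$. If no other edges are available from $z_i$ onwards, then
\begin{equation}\label{br}
V_t(z_i)=C_{i+t}-C_i,\qquad m_n(z_i)=C_{i+n+1}-C_{i+n}\qquad(i\ge1).
\end{equation}

\textit{Proof of the remaining claims of Theorem~\ref{t1}.} Terminal values below are zero unless stated otherwise. Since $\phi\ge0$, any node with $m_n\le0$ passes the test.

\emph{Step 1: horizons $N\le n$.} Take a node $v$ with a loop of cost $1$. Attach the branch with $C_N=2$ and $C_t=0$ for $t\ne N$. Then $V_t(v)=\min\{C_t,1+V_{t-1}(v)\}$. So $V_t(v)=0$ for $t\ne N$, and $V_N(v)=1$ is attained only through the loop, which is therefore a trap. Since $N\le n$, we have $m_n(v)\le0$, and $m_n=0$ at the other nodes by (\ref{br}). By Lemma~\ref{l3}, no test certifies $N$.

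\emph{Step 2: tests with $\phi(\mathbf 1)\ge1$.} Take a node whose only outgoing edge is a loop of cost $1$. There $m_j=1$ for all $j$, so the test is passed. The loop is a trap for every horizon, so no horizon is certified.

\emph{Step 3: tests with a non-monotone minorant.} Call $b\in\mathbb R^n$ a minorant if $b^Tp\le\phi(p)$ for all $p$. Put $b_{n+1}=0$ and $d_r=b_r-b_{r+1}$. Summation by parts gives
\begin{equation}\label{abel}
b^Tp=\sum_{r=1}^nd_r(p_1+\dots+p_r),\qquad\text{so}\qquad
\phi(m_{n-1},\dots,m_0)\ge\sum_{r=1}^nd_r(V_n-V_{n-r}).
\end{equation}
Suppose that some minorant has $d_j<0$ for some $j$. We construct a trap for each $N\ge n+1$. In both cases below, $M>1$ is a large parameter.

In the case $N=n+1$, take a cycle $y_0\to y_1\to\dots\to y_{n-1}\to y_0$, which is a loop if $n=1$. The edge leaving $y_i$ costs $e_i$, where $e_0=1$ and $e_i=0$ for $i>0$. Give $y_{n-j}$ the terminal value $M$. Attach to each $y_i$ the branch with $C_n=0$ and $C_t=M$ for all other $t\ge1$. Every walk from $y_i$ has non-negative total cost, so
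\[
V_n(y_i)=0,\qquad V_{n+1}(y_i)=\min\{e_i,M\}=e_i .
\]
Thus the cycle is a trap. Together with (\ref{br}), this gives $m_n(y_0)=1$ and $m_n=0$ at all other nodes.

It remains to check the test at $y_0$. A walk from $y_0$ with $t<n$ edges costs at least $M$ if it enters a branch. Otherwise it costs $\min\{t,1\}+g(y_t)$. Hence $V_{n-j}(y_0)\ge M$, while $V_t(y_0)\in[0,1]$ for all other $t\le n$. By (\ref{abel}), the value of $\phi$ at $y_0$ is at least $|d_j|M-\sum_r|d_r|$. This exceeds $1$ for large $M$.

In the case $N\ge n+2$, put $k=N-1>n$. Take a node $v$ with a loop of cost $1$, and attach the branch with
\[
C_{k-j}=M,\qquad C_k=-2,\qquad C_t=0\ \text{ otherwise}.
\]
For each $0\le i<k-n$, add an edge $z_i\to o$ of cost zero. There are four kinds of nodes.
\begin{itemize}
\item At $v=z_0$ we have $V_t(v)=\min\{0,C_t,1+V_{t-1}(v)\}$. So $V_t(v)=0$ for $t<k$ and $V_k(v)=-2$, which gives $m_n(v)\le0$. Also $V_{k+1}(v)=-1$ is attained only through the loop, which is therefore a trap.
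\item For $1\le i<k-n$ we have $V_t(z_i)=\min\{0,C_{i+t}\}$. Since $i+n<k$, it follows that $V_n(z_i)=0$ and $m_n(z_i)\le0$.
\item For $i=k-n$, (\ref{br}) gives $m_n(z_i)=2$ and $V_n(z_i)-V_{n-r}(z_i)=-2-C_{k-r}$. By (\ref{abel}), the value of $\phi$ is at least $|d_j|M-2b_1$. This exceeds $2$ for large $M$.
\item For $i>k-n$, (\ref{br}) gives $m_n(z_i)=0$.
\end{itemize}
In both cases the graph problem passes the test. By Lemma~\ref{l3}, $N$ is not certified.

\emph{Step 4: conclusion.} Suppose neither Step 2 nor Step 3 applies. Then $\rho\coloneqq\phi(\mathbf 1)<1$, and every minorant has $d_r\ge0$ for all $r$. By (\ref{abel}),
\[
b^Tp\le\Big(\sum_{r=1}^nrd_r\Big)\Lambda(p)=(b^T\mathbf 1)\,\Lambda(p)\le\rho\Lambda(p).
\]
A finite, convex, positively homogeneous function is the maximum of its linear minorants, so $\phi\le\rho\Lambda$. Therefore (a) implies (c). The previous subsection and Step 1 show that (c) implies (b), and (b) implies (a) trivially. Every uncertified horizon is covered by Steps 1--3, so Lemma~\ref{l3} gives the stated counterexamples. \QEDA

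\begin{rem}
For a complementary problem and $n=1$, condition (\ref{main}) is $m_1\le\rho m_0$. Taking $k=1$ and $i=0$ in (\ref{cmp}) gives $m_0(y)\le m_1(x)\le\rho m_0(x)$. So the OSVF is a CLF, as required in \cite{chen}. The first order test is thus a strengthening of that requirement under which the contractive constraint can be dropped for all $N\ge2$.
\end{rem}

\section{Terminal costs in the complementary design space}\label{sec4}

The counterexamples in Step 3 use OSVFs of both signs. This section restricts attention to complementary problems, which include MPC with a positive definite stage cost and no terminal cost. Here the condition
\begin{equation}\label{rdp}
m_n\le\rho\,m_0,\qquad0<\rho<1,
\end{equation}
makes the horizon $n+1$ stabilising. Indeed, by (\ref{eq}), $V_n-V_f$ decreases by at least the fraction $1-\rho$ of the rotated stage cost, as in \cite{rantzer}. Since $m_0\le n\Lambda_n$ in this class, Theorem~\ref{t1} covers the longer horizons when $\rho<1/n$. The next result gives the true threshold and describes what happens beyond it.

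\begin{thm}\label{t2}
Fix $n\ge1$ and $\rho\in(0,1)$, and put $\theta_q\coloneqq\rho^q(n-1+\rho)$ for integers $q\ge1$. Call a horizon \emph{safe} if it is stabilising for every complementary problem satisfying (\ref{rdp}).
\begin{itemize}
\item[(a)] If $\theta_1<1$, every horizon $N\ge n+1$ is safe.
\item[(b)] If $\theta_q>1$, the horizon $qn+2$ is not safe, even among problems with $V_f=0$.
\item[(c)] If $\theta_q<1-\rho^2$, every horizon $N\ge qn+2$ is safe.
\end{itemize}
Consequently, the supremum of the values of $\rho$ for which all $N\ge n+1$ are safe is
\begin{equation}\label{thr}
\rho_n=\frac{\sqrt{(n-1)^2+4}-(n-1)}2 .
\end{equation}
For fixed $\rho$ and $n\to\infty$, the largest horizon that is not safe is $n\ln n/\ln(1/\rho)+O(n)$.
\end{thm}

\subsection{Stability for longer horizons}

Throughout this subsection we rotate by $\lambda=-V_f$. Then (\ref{norm}) holds and $0=V_0\le V_1\le\cdots$. The first lemma is relaxed dynamic programming with a storage function formed from shorter horizons. The second is the convergence argument of \cite{lincoln}, applied $n$ steps at a time.

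\begin{lem}\label{l4}
Suppose $k\ge1$ and $m_k\le\sum_{j<k}w_jm_j$, where $w_j\ge0$ and $w\coloneqq\sum_jw_j<1$. Then the horizon $k+1$ is stabilising, and $(1-w)V_i\le V_k$ for all $i$.
\end{lem}

\textit{Proof.} The function $W=V_k-\sum_{j<k}w_jV_j$ satisfies $(1-w)V_k\le W\le V_k$. For a closed-loop step $y=f(x,u)$ we have (\ref{eq}), and $V_j(y)-V_j(x)\ge m_j(x)-l(x,u)$ for all $j$. Hence $W(y)-W(x)\le-(1-w)l(x,u)$, and $W$ is a Lyapunov function. The total closed-loop cost is at most $V_k(x)/(1-w)$. Since $V_0=0$ and $l\ge0$, that cost is at least $V_i(x)$ for every $i$. \QEDA

\begin{lem}\label{l5}
Suppose $(1-\rho)V_i\le V_n$ for all $i$, where $0<\rho<1$. Put $V_\infty=\lim_iV_i$ and $E_s=V_\infty-V_s$. Then, for all $s\ge0$,
\[
E_{s+n}\le\rho E_s,\qquad(1-\rho)E_s\le V_{s+n}-V_s .
\]
\end{lem}

\textit{Proof.} The limit exists and is finite by monotonicity and the hypothesis. We show that
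\[
(1-\rho)V_{i+s}+\rho V_s\le V_{n+s}\quad\text{for all }i,s\ge0 .
\]
For $s=0$ this is the hypothesis. Assume it for $s$, and let $u$ be a minimiser defining $V_{n+s+1}(x)$. Evaluating the inequality at $f(x,u)$ and adding $l(x,u)$ gives it at $x$ for $s+1$. Letting $i\to\infty$ yields $E_{s+n}\le\rho E_s$. The second claim follows from $V_{s+n}-V_s=E_s-E_{s+n}$. \QEDA

\medskip
\textit{Proof of (a) and (c) in Theorem~\ref{t2}.} By Lemma~\ref{l4} with $k=n$, the horizon $n+1$ is safe and Lemma~\ref{l5} applies. Next,
\begin{equation}\label{window}
m_k\le\rho\,(V_k-V_{k-n})\quad\text{for all }k\ge n .
\end{equation}
For $k=n$ this follows from (\ref{rdp}) and $m_0\le V_n-V_0$. If it holds for $k$, then Lemma~\ref{l1} gives
\[
m_{k+1}(x)\le m_k(y)\le\rho\,[V_k(y)-V_{k-n}(y)]\le\rho\,[V_{k+1}(x)-V_{k+1-n}(x)].
\]

Let $N\ge n+2$ and write $k=N-1=qn+s$, with $q\ge1$ and $1\le s\le n$. The sum
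\[
V_{s+n}-V_s=m_s+\dots+m_{s+n-1}
\]
contains the term $m_n$, which is at most $\rho m_0$. It is therefore bounded by a non-negative combination of $m_0,\dots,m_{k-1}$ with total weight $n-1+\rho$.

If $q=1$, then (\ref{window}) bounds $m_k$ by such a combination with total weight $\theta_1$. By Lemma~\ref{l4}, $N$ is safe if $\theta_1<1$. For general $q$, add $\rho m_k$ to both sides of (\ref{window}) and use Lemma~\ref{l5}:
\[
(1+\rho)m_k\le\rho\,(V_{k+1}-V_{k-n})\le\rho E_{k-n}\le\rho^qE_s\le\frac{\rho^q}{1-\rho}(V_{s+n}-V_s).
\]
This bounds $m_k$ by a combination with total weight $\theta_q/(1-\rho^2)$. Since $\theta_q$ decreases in $q$, Lemma~\ref{l4} proves (c).

For $n=1$, part (a) is contained in Theorem~\ref{t1}. Let $n\ge2$ and $\theta_1<1$. The horizons up to $2n+1$ have been covered above. Also $\rho(1+\rho)\le\theta_1<1$, so $\theta_2=\rho\theta_1<\rho<1-\rho^2$. Hence (c) covers all $N\ge2n+2$. \QEDA

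\subsection{Sharpness}

\textit{Proof of (b) and of the consequences in Theorem~\ref{t2}.} Suppose $\theta_q>1$, which forces $n\ge2$. Put $N=qn+2$ and choose $D$ and $\varepsilon$ with
\[
\rho^{-q}<D<n-1+\rho,\qquad0<\varepsilon\le\rho,\qquad1+D+n\varepsilon\le n+\rho .
\]
Take a node $v$ with a loop of cost $1$. Attach a branch with $N$ edges, whose costs are
\[
c_0=1,\qquad c_{in+1}=\rho^iD\ \ (0\le i\le q),\qquad c_t=\varepsilon\rho^t\ \text{ for all other }t<N .
\]
Put $c_t=0$ for $t\ge N$ and $C_t=c_0+\dots+c_{t-1}$. All terminal values are zero.

At the inner nodes, $m_n(z_i)=c_{i+n}\le\rho c_i=\rho m_0(z_i)$. At $v$ we have $m_0(v)=1$. A walk from $v$ with $n$ edges consists of $n-i$ loops followed by $i$ branch edges. It costs $n$ if $i\le1$. It costs at least $C_n$ if $i\ge2$, because $c_2,\dots,c_{n-1}\le1$. Thus $V_n(v)=\min\{n,C_n\}$. Both $C_{n+1}\le n+\rho$ and $C_{n+1}\le C_n+\rho$ hold, so
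\[
V_{n+1}(v)\le C_{n+1}\le V_n(v)+\rho .
\]
Hence (\ref{rdp}) holds at every node.

With horizon $N$, entering the branch at once costs
\[
C_N=C_{N-1}+\rho^qD>V_{N-1}(v)+1 .
\]
So the loop is a trap, and the second part of Lemma~\ref{l3} proves (b).

The number $\rho_n$ is the positive root of $\theta_1=1$, so (\ref{thr}) follows from (a) and (b). For fixed $\rho$ and large $n$, the largest $q$ with $\theta_q>1$ and the smallest $q$ with $\theta_q<1-\rho^2$ are both $\ln n/\ln(1/\rho)+O(1)$. The last claim follows from (b) and (c). \QEDA

\subsection{Checking a terminal cost}

In a complementary problem, $m_n\le0$ can hold only if value iteration has already converged. By contrast, (\ref{main}) holds at a finite order under the usual cost controllability assumption.

\begin{prop}\label{p1}
Suppose a complementary problem satisfies $V_i-V_f\le\gamma m_0$ for all $i$, with $\gamma>1$. Then (\ref{main}) holds for every $n$ with $(n+1)(1-1/\gamma)^n<1$.
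\end{prop}

\textit{Proof.} Rotate so that $V_0=0$, and put $\eta=1-1/\gamma$. Lemma~\ref{l5}, with $(1,\eta)$ in place of $(n,\rho)$, gives $E_n\le\eta^nE_0$. Hence $m_n\le\eta^nE_0$ and $n\Lambda_n\ge V_n\ge(1-\eta^n)E_0$. So (\ref{main}) holds with $\rho=n\eta^n/(1-\eta^n)<1$. \QEDA

\begin{rem}
For an unconstrained linear system with quadratic costs, $V_j(x)=x^TP_jx$, where $P_j$ are the Riccati iterates. A sufficient condition for (\ref{main}) is
\[
P_{n+1}-P_n\preceq\sum_{j=1}^n\tau_j\,\frac{P_n-P_{n-j}}j,\qquad\tau_j\ge0,\qquad\sum_{j=1}^n\tau_j<1 .
\]
For a given terminal weight $P_0$, this is a linear matrix inequality in $\tau$. The proof of Proposition~\ref{p1} shows that it is feasible for all large $n$ if the system is stabilisable and the problem is complementary.
\end{rem}

\section{Illustrative examples}\label{sec5}

\subsection{A first order example}

Let $x^+=2x+u$, $l(x,u)=Qx^2+u^2$ and $V_f(x)=P_0x^2$. While $P_j>-1$, we have
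\[
P_{j+1}=Q+\frac{4P_j}{1+P_j},\qquad m_{j+1}=\frac{4}{(1+P_j)(1+P_{j+1})}\,m_j ,
\]
and the closed loop with horizon $N$ is $x^+=2x/(1+P_{N-1})$.

\subsubsection{Case with zero terminal cost}

For $Q=1/2$ and $P_0=0$, the OSVF $m_0=x^2/2$ is a CLF. The unmodified MPC with $N=2$ nevertheless gives $x^+=4x/3$. Here $m_1=\frac83m_0$, so the first order test rejects the problem.

\subsubsection{Case with negative terminal cost}

For $Q=5$ and $P_0=-0.1$, we find $P_1=41/9$, $m_0>0$ for $x\ne0$, and $m_1=0.8\,m_0$. By Theorem~\ref{t1}, all horizons $N\ge2$ stabilise this unstable plant without a terminal constraint. The horizon $N=1$ gives $x^+=20x/9$.

\subsubsection{Case with indefinite OSVF}

Keep $Q=5$, and let $V_f(x)=-0.1x^2$ for $x<0$ and $V_f(x)=9x^2$ for $x\ge0$. Assumption (A2) holds with $\lambda(x)=0.1x^2$. The optimal successor has the same sign as $x$, so the recursion above applies separately on each half-line. On $x<0$ it gives $m_1=0.8\,m_0>0$. On $x>0$ it gives $P_1=8.6$ and $m_1=m_0/24<0$.

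Every $m_j$ takes both signs, and every state is reachable in one step. The classical condition, the complementary condition of \cite{chen} and all horizon conditions of \cite{kordabad} therefore fail. However, $m_1\le0.8\,(m_0)_+$, so Theorem~\ref{t1} certifies all $N\ge2$.

\subsection{Loss of stability with a longer horizon}

Let $n=3$ and $\rho=1/2$, which exceeds $\rho_3=\sqrt2-1$. Take a node $v$ with a loop of cost $1$ and a branch with edge costs $1,\ 2.2,\ 0.1,\ 0.1,\ 1.1$. With zero terminal cost,
\[
\big(V_0(v),\dots,V_6(v)\big)=(0,\ 1,\ 2,\ 3,\ 3.4,\ 4.4,\ 4.5).
\]
The inequality $m_3\le m_0/2$ holds at every node, and the horizon $4$ is stabilising. With horizon $5$ the last edge comes into view. Entering the branch then costs $4.5$, while waiting for one step costs $4.4$, so the controller waits for ever. Every horizon $N\ge6$ enters the branch again. Lemma~\ref{l3} turns this graph into a continuous planar system for which the horizon $4$ is stabilising and the horizon $5$ is not.

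\section{Conclusion}\label{sec6}

Under (A1) and (A2), the convex, positively homogeneous relaxations of the classical terminal condition fall into two classes. Those dominated by a fraction of the largest trailing average, taken with its positive part, guarantee stability for every horizon beyond their order. The others guarantee it for none. The resulting condition needs no sign assumption on the OSVF and no modification of MPC. In the complementary design space, the relaxed dynamic programming test extends to all longer horizons below the threshold (\ref{thr}) and does not above it.

The counterexamples are nonlinear and non-convex, so weaker tests may suffice for linear quadratic or convex problems. Non-convex tests, and the boundary value $\rho=\rho_n$ in Theorem~\ref{t2}, are not treated here.

\end{document}
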